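# When Does Cleaning Make a Database Dirtier? Normal Forms and the Accuracy of Most Likely Intentions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probabilistic Unclean Database (PUD) is cleaned by computing a Most Likely Intention (MLI). We ask how many errors the MLI contains when the probabilistic model is exactly right. We determine the worst case for duplicate-free tables of $n$ tuples, noise that inserts tuples, and every fixed set of weighted functional dependencies (FDs).

If the FDs are in Boyce–Codd normal form, cleaning multiplies the expected number of errors by at most a constant. Otherwise, the worst-case factor is $\Theta(n/\log n)$. For hard functional and join dependencies, the factor is bounded exactly in projection-join normal form.

We also compare the MLI with the most accurate possible cleaning. For every fixed set of weighted FDs, the worst-case ratio is $\Theta(1)$, $\Theta(\log n/\log\log n)$ or $\Theta(n/\sqrt{\log n})$, and a simple test on the FDs and their weights tells which.

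## 1 Introduction

De Sa, Ilyas, Kimelfeld, Ré and Rekatsinas [4] model a dirty database as the output of a noisy channel applied to a random intended database. They define cleaning as finding the intention of highest posterior probability. Work on this problem and its hard-constraint counterpart has concentrated on computational complexity [2, 4, 8, 11].

A user of a cleaning system, however, wants few wrong tuples. The MLI maximizes the chance of having no wrong tuple at all. That chance is usually negligible, so it is unclear what maximizing it achieves.

**Goals.** We ask for which integrity constraints the MLI is guaranteed to be accurate. We assume a correct model and exact optimization, so any inaccuracy is due to the definition of cleaning itself. We study the parfactor/subset PUDs of [4], in which noise inserts tuples, over one table without duplicates.

**Accuracy measures.** We compare the expected number of errors in the MLI with two benchmarks. The *amplification* compares it with the dirty table. The *approximation ratio* compares it with the best possible cleaning.

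**Results.** Every fixed set of weighted FDs falls into one of four classes. The classes are determined by Boyce–Codd normal form (BCNF) and by *key coefficients*, which express the FDs as a signed combination of keys. The bounds below are worst cases over PUDs with at most $n$ observed tuples.

| Condition | Example over $R(A,B,C)$ | Amplification | Approximation ratio |
|---|---|---|---|
| Nonnegative coefficients, nested keys | $A\to BC$ | $O(1)$ | at most $12$ |
| Nonnegative coefficients, keys not nested | $A\to BC,\ B\to AC$ | $O(1)$ | $\Theta(\log n/\log\log n)$ |
| BCNF, some negative coefficient | $A\to B,\ A\to C$ | $O(1)$ | $\Theta(n/\sqrt{\log n})$ |
| Not BCNF | $A\to B$ | $\Theta(n/\log n)$ | $\Theta(n/\sqrt{\log n})$ |

In the last class, cleaning can turn $O(\log n)$ expected errors into $n-O(\log n)$. We also find the optimal constants for key constraints, and extend the normal-form characterization to hard join dependencies.

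It is well known that a posterior mode need not minimize the number of errors, and poor modes have been observed in image restoration [7]. Our second benchmark is the *mean world* of Li and Deshpande [10], who study how to compute it. The closest accuracy results are those of Globerson et al. [6] and of Heidari, Ilyas and Rekatsinas [9]. They bound the Hamming error of specially designed algorithms under uniform noise, on graph classes such as grids and graphs of bounded treewidth. We know of no earlier classification of constraints by the accuracy of the MLI.

Normal forms have previously been justified by the absence of redundancy, for instance by Arenas and Libkin [1] and by Darwen, Date and Fagin [3]. For join dependencies, those criteria are strictly weaker than Fagin's projection-join normal form [5]. Bounded amplification coincides with it.

**Organization.** Section 2 gives the background, and Section 3 defines the two measures. Sections 4 and 5 classify them, and Section 6 concludes. The proofs are in the Appendix.

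## 2 Preliminaries

**Tables and dependencies.** A table is a finite set of tuples over an attribute set $U$. Two tuples *violate* the FD $X\to Y$ if they agree on $X$ but not on $Y$. We assume that FDs are nontrivial ($Y\not\subseteq X$) and that FD sets are nonempty. An FD is a *key constraint* if $X\cup Y=U$.

Let $X_1,\dots,X_r$ cover $U$. A table satisfies the *join dependency* (JD) $\bowtie[X_1,\dots,X_r]$ if it contains every tuple that agrees, on each $X_h$, with some tuple of the table.

**Normal forms.** A set $X$ is a *superkey* if the dependencies imply $X\to U$. A set of FDs is in *BCNF* if every left-hand side is a superkey. A set $\Sigma$ of FDs and JDs is in *projection-join normal form* (PJ/NF) if it holds in every table in which no two tuples agree on a superkey. For FDs this is BCNF, and for FDs with multivalued dependencies it is fourth normal form [5].

**Parfactor/subset PUDs.** Such a PUD [4] consists of a tuple-independent generator $\mathcal K$, constraints $\Phi$ with positive weights $w$, a tuple inserter $\tau$, and an observed table $J$. The *odds* of a tuple $i\in J$ are

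$$q_i=\frac{\mathcal K[i](J[i])}{\mathcal K[i](\bot)\,\tau[i](J[i])},$$

where $\bot$ means that no tuple is generated. We assume $0<q_i<\infty$.

Let $W_{ij}$ be the total weight of the FDs that the pair $\{i,j\}$ violates. Given $J$, the intention is a random subset $I\subseteq J$ with distribution

$$P(I)\ \propto\ \prod_{i\in I}q_i\cdot\exp\Big(-\sum_{\{i,j\}\subseteq I}W_{ij}\Big).\tag{1}$$

(In [4] a pair is counted in both orders, which only doubles the weights.) An *MLI* is any maximizer $\hat I$ of $P$. For a set $\Sigma$ of *hard* constraints, $P(I)$ is proportional to $\prod_{i\in I}q_i$ if $I$ satisfies $\Sigma$, and is zero otherwise.

Every table and every choice of odds arise from a PUD. Take $\tau[i](J[i])=1$, $\mathcal K[i](J[i])=q_i/(1+q_i)$ and $\mathcal K[i](\bot)=1/(1+q_i)$. Then $J$ is the only possible observation, so our lower bounds do not depend on observing an unlikely table.

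## 3 The Accuracy of Cleaning

An error is a spurious tuple that is kept or an intended tuple that is deleted.

**Definition 1.** For $H\subseteq J$, let $\mathrm{err}(H)=\mathbb E_{I\sim P}|H\triangle I|$, and let $\mathrm{opt}=\min_H\mathrm{err}(H)$. For fixed constraints and weights, define

$$\mathrm{amp}(n)=\sup\frac{\mathrm{err}(\hat I)}{\mathrm{err}(J)},\qquad \mathrm{apx}(n)=\sup\frac{\mathrm{err}(\hat I)}{\mathrm{opt}}.$$

The suprema range over all tables with $1\le|J|\le n$, all odds, and all MLIs.

The minimum is attained by the set of tuples whose marginal probability exceeds $1/2$ [10].

**Example 2.** Consider $R(\mathsf{name},\mathsf{zip},\mathsf{city})$ with the hard FD $\mathsf{zip}\to\mathsf{city}$. A thousand tuples, each with odds $50$, place a zip code in Madison. One tuple places it in Verona, and its log-odds exceed their combined log-odds by $\ln2$.

The MLI keeps only the Verona tuple. Yet that tuple is intended with probability $2/(2+1.02^{1000})<10^{-8}$, because the Madison explanation is spread over many subsets. The dirty table has about 21 expected errors, and the cleaned table has about 981.

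## 4 Comparing with the Dirty Database

### 4.1 Soft Functional Dependencies

The behavior in Example 2 occurs for every FD set outside BCNF, however small its weights, and for no FD set in BCNF.

**Theorem 3.** *Fix a set $\Phi$ of FDs with positive weights.*

1. *If $\Phi$ is in BCNF, then $\mathrm{amp}(n)=O(1)$.*
2. *Otherwise, $\mathrm{amp}(n)=\Theta(n/\log n)$. Moreover, there are PUDs with arbitrarily large $n=|J|$ in which $\mathrm{err}(J)=O(\log n)$ and the unique MLI has $\mathrm{err}(\hat I)=n-O(\log n)$.*

For key constraints, the constant does not depend on the weights.

**Theorem 4.** *If $\Phi$ consists of $k$ key constraints, then $\mathrm{err}(\hat I)\le(k+1)\,\mathrm{err}(J)$. No smaller constant holds for all sets of $k$ weighted key constraints.*

### 4.2 Hard Functional and Join Dependencies

For hard constraints, a single statement covers BCNF, fourth normal form and PJ/NF.

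**Theorem 5.** *Let $\Sigma$ be a set of hard FDs and JDs. If $\Sigma$ is in PJ/NF and has $k$ minimal superkeys, then $\mathrm{amp}(n)\le k+1$. If it is not in PJ/NF, then $\mathrm{amp}(n)=\Omega(n/\log n)$.*

## 5 Comparing with the Best Cleaning

The indicator that a pair violates $X\to Y$ equals the indicator that it agrees on $X$, minus the indicator that it agrees on $X\cup Y$. This suggests the following definition.

**Definition 6.** The *key coefficient* of $Z\subsetneq U$ is

$$c_Z=\sum_{X\to Y\in\Phi,\ X=Z}w(X\to Y)\ -\sum_{X\to Y\in\Phi,\ X\cup Y=Z}w(X\to Y).$$

Two tuples that agree exactly on $Z$ incur the penalty $\pi(Z)=\sum_{Z'\subseteq Z}c_{Z'}\ge0$. Thus $\Phi$ acts as a set of keys $Z$ with possibly negative weights $c_Z$.

**Theorem 7.** *Fix a set $\Phi$ of FDs with positive weights.*

1. *If all $c_Z\ge0$ and the sets with $c_Z>0$ form a chain under inclusion, then $\mathrm{apx}(n)\le12$.*
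2. *If all $c_Z\ge0$ and these sets do not form a chain, then $\mathrm{apx}(n)=\Theta(\log n/\log\log n)$.*
3. *If some $c_Z<0$, then $\mathrm{apx}(n)=\Theta(n/\sqrt{\log n})$.*

Every FD set outside BCNF belongs to the third case. It has a left-hand side $X$ with closure $X^+\ne U$, and then $\pi(X)>0=\pi(X^+)$ forces a negative coefficient.

**Example 8.** Over $R(A,B,C)$, give $A\to B$ weight $w_1$ and $AB\to C$ weight $w_2$. The set is in BCNF, with $c_A=w_1$ and $c_{AB}=w_2-w_1$. The approximation ratio is at most $12$ if $w_2\ge w_1$, and is $\Theta(n/\sqrt{\log n})$ if $w_2<w_1$.

For the case that De Sa et al. solve in polynomial time, we obtain the exact constant.

**Proposition 9.** *For a single key constraint, $\mathrm{err}(\hat I)\le2\,\mathrm{opt}$. No smaller constant holds for all weights.*

Accuracy does not follow tractability. An MLI for the single FD $A\to B$ over $R(A,B,C)$ can be computed in polynomial time [2], but this FD lies in our worst class. For the three keys $A$, $B$ and $C$, computing an MLI with weights given in the input is NP-hard [2, 11]. Yet for any fixed weights, the ratio is $O(\log n/\log\log n)$.

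## 6 Concluding Remarks

For insertion noise and weighted FDs, normalization decides whether the MLI can be much worse than the input. The key coefficients decide how far it can be from the best cleaning.

These are worst-case results. The lower bounds in Theorem 3 and Theorem 7(3) use log-odds as large as order $n$, and we leave bounded odds unclassified. Rescaling $\mathcal K$ realizes the same odds with arbitrarily small insertion probabilities, but the observation may then be atypical. We do not claim the lower bounds on average over observations when every insertion probability is small. Update realizers and soft JDs are also outside our classification.

## References

1. M. Arenas and L. Libkin. An information-theoretic approach to normal forms for relational and XML data. *J. ACM*, 2005.
2. N. Carmeli, M. Grohe, B. Kimelfeld, E. Livshits and M. Tibi. Database repairing with soft functional dependencies. *ICDT*, 2021.
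3. H. Darwen, C. J. Date and R. Fagin. A normal form for preventing redundant tuples in relational databases. *ICDT*, 2012.
4. C. De Sa, I. F. Ilyas, B. Kimelfeld, C. Ré and T. Rekatsinas. A formal framework for probabilistic unclean databases. *ICDT*, 2019.
5. R. Fagin. Normal forms and relational database operators. *SIGMOD*, 1979.
6. A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.
7. D. Greig, B. Porteous and A. Seheult. Exact maximum a posteriori estimation for binary images. *J. Royal Stat. Soc. B*, 1989.
8. E. Gribkoff, G. Van den Broeck and D. Suciu. The most probable database problem. *BUDA*, 2014.
9. A. Heidari, I. F. Ilyas and T. Rekatsinas. Approximate inference in structured instances with noisy categorical observations. *UAI*, 2019.
10. J. Li and A. Deshpande. Consensus answers for queries over probabilistic databases. *PODS*, 2009.
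11. E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *PODS*, 2018.
12. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

## A Proofs

Throughout, $I\sim P$ and $\sigma(z)=1/(1+e^{-z})$. We write $W_{\max}$ and $W_{\min}$ for the largest and smallest positive values of $\pi$. A *fresh* value occurs in only one cell. Asymptotic constants may depend on the constraints and weights. We use the triangle inequalities

$$|\mathrm{err}(H)-\mathrm{err}(H')|\le|H\triangle H'|\le\mathrm{err}(H)+\mathrm{err}(H').$$

A *$Z$-block* is a maximal set of tuples of $J$ that agree on $Z$. Equation (1) can be rewritten as

$$\ln P(I)=\text{const}+\sum_{i\in I}h_i-\sum_{Z\subsetneq U}\frac{c_Z}{2}\sum_{Z\text{-blocks }B}|I\cap B|^2.\tag{2}$$

The odds can be chosen to give any values $h_i$, and singleton blocks contribute only linear terms. We may therefore specify a PUD by a table and any function $F$ with the quadratic part in (2), so that $P\propto e^F$. We call $e^{F(I)}$ the *mass* of $I$.

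Given an MLI $\hat I$, put $S=I\setminus\hat I$ and $T=\hat I\setminus I$. Adding a tuple $i\notin\hat I$ to $\hat I$ cannot increase its probability, so $\ln q_i\le\sum_{j\in\hat I}W_{ij}$. Hence the conditional log-odds of $i\in I$, given $I\setminus\{i\}$, are at most

$$\sum_{j\in T}W_{ij}-\sum_{j\in S\setminus\{i\}}W_{ij}.\tag{3}$$

Call $i\in S$ *favored* if (3) is positive.

**Lemma 10.** *Suppose that, for every $I$, at most $\kappa|T|$ tuples are favored. Then $\mathrm{err}(\hat I)\le(\kappa+1)\,\mathrm{err}(H)$ whenever $\hat I\subseteq H\subseteq J$.*

*Proof.* Let $D=H\setminus\hat I$ and $i\in D$. Expression (3) depends only on $I\setminus\{i\}$. When it is nonpositive, $i$ is at least as likely to be absent as present. So $\Pr(i\in I\text{ and }i\text{ is not favored})\le\Pr(i\notin I)$. Summing over $D$ gives $\mathbb E|I\cap D|\le\kappa\,\mathbb E|T|+\mathbb E|D\setminus I|$. Therefore

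$$\mathrm{err}(\hat I)=\mathbb E\big[|T|+|I\cap D|+|I\setminus H|\big]\le(\kappa+1)\,\mathbb E\big[|T|+|D\setminus I|+|I\setminus H|\big].$$

The last expectation is $\mathrm{err}(H)$. ∎

### A.1 Proof of Theorem 3

**BCNF.** Call $i$ and $j$ adjacent if $W_{ij}>0$. Let $d_S(i)$ and $d_T(i)$ count the neighbors of $i$ in $S$ and $T$, and let $\rho=\lceil W_{\max}/W_{\min}\rceil$. A favored tuple has $d_S(i)<\rho\,d_T(i)$, hence $d_S(i)+1\le\rho\,d_T(i)$. So the number of favored tuples is at most

$$\rho\sum_{i\in S}\frac{d_T(i)}{d_S(i)+1}=\rho\sum_{j\in T}\ \sum_{i\in S\text{ adjacent to }j}\frac1{d_S(i)+1}.$$

Every neighbor of $j$ agrees with $j$ on some left-hand side $X$. Since $X$ is a superkey, the tuples of $S$ that agree with $j$ on $X$ are pairwise adjacent. Together they contribute at most $1$ to the inner sum. Lemma 10 now applies with $\kappa=\rho|\Phi|$ and $H=J$.

**General upper bound.** Let $t=\mathrm{err}(J)\ge\mathbb E|T|$. By (3) and Jensen's inequality, every $i\notin\hat I$ satisfies

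$$\Pr(i\notin I)\ge\mathbb E\,\sigma(-W_{\max}|T|)\ge\tfrac12\mathbb E\,e^{-W_{\max}|T|}\ge\tfrac12e^{-W_{\max}t}.$$

Thus $|J\setminus\hat I|\le2te^{W_{\max}t}$, and

$$\mathrm{err}(\hat I)/t\le\min\{n/t,\ 1+2e^{W_{\max}t}\}.$$

Splitting at $t=\ln n/(2W_{\max})$ gives the bound $O(n/\log n)$.

**Lower bound.** Let $X$ be a left-hand side with closure $X^+\ne U$, and put $W=\pi(X)>0$. For large $k$, take $k$ *leaves* and $s=\lceil2\ln k/W\rceil$ *centers*. All tuples are $0$ on $X$ and fresh outside $X^+$. On $X^+\setminus X$, leaves are $1$ and centers are $2$. A leaf and a center incur penalty $W$, and other pairs incur none.

Give each leaf odds $\lambda=k/(2(s+\ln k+2))$, and each center odds $\mu=(2\lambda^k)^{1/s}$. For large $k$ we have $1<\lambda\le k$ and $\lambda e^{-Ws}\le1/k$.

A set with $a$ centers and $b$ leaves has mass $\mu^a\lambda^be^{-Wab}$. Its logarithm is bilinear on $[0,s]\times[0,k]$, and the masses at the corners are

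$$1,\qquad\lambda^k,\qquad2\lambda^k,\qquad2\lambda^k(\lambda e^{-Ws})^k.$$

So the unique MLI is the set of centers.

The sets with $a$ centers have total mass $\binom sa g(a)$, where $g(a)=\mu^a(1+\lambda e^{-Wa})^k$ is log-convex. We have $g(s)\le2e\lambda^k$. Also $\mu\le2e^{kW/2}$, and $1/\lambda+e^{-W}\le e^{-W/2}$ for large $k$, so $g(1)\le2\lambda^k$. Hence the sets with $a\ge1$ have total mass at most $e^{s+2}\lambda^k$, whereas

$$g(0)=(1+\lambda)^k\ge\lambda^ke^{k/(2\lambda)}=k\,e^{s+2}\lambda^k.$$

With probability at least $1-1/k$, therefore, $I$ has no center. Given this event, the expected number of missing leaves is $k/(1+\lambda)=O(\log k)$. With $n=k+s$, we obtain $\mathrm{err}(J)=O(\log n)$ and $\mathrm{err}(\hat I)=n-O(\log n)$. ∎

### A.2 Proofs of Theorem 4 and Proposition 9

**Several keys.** Expression (3) is a positive combination of the numbers $|B\cap T|-|B\cap S|+1$, where $B$ ranges over the $k$ key blocks containing $i$. A favored tuple thus lies in a block with $|B\cap S|\le|B\cap T|$. Summing over blocks, at most $k|T|$ tuples are favored. Apply Lemma 10 with $H=J$.

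**One key.** Blocks are independent and errors add, so assume there is one block. Let $H=\{i:\Pr(i\in I)>1/2\}$.

Suppose that $i\in\hat I\setminus H$ and $j\in H\setminus\hat I$. Replacing $i$ by $j$ in any set that contains $i$ but not $j$ multiplies its probability by $q_j/q_i$. Since $j$ has the larger marginal, $q_j>q_i$. The replacement then improves $\hat I$, a contradiction.

So $\hat I$ and $H$ are nested. If $\hat I\subseteq H$, apply Lemma 10 with $\kappa=1$. If $H\subseteq\hat I$, first complement all sets, which preserves the form (2).

**Tightness.** Take $R(A_1,\dots,A_k,B)$, where each $A_r$ is a key of weight $W$. There are $m$ centers, equal to $0$ on every $A_r$. There are $k$ leaves, the $r$th equal to $0$ on $A_r$. All other values are fresh. Let $x$ count the missing centers, and let $y_r$ indicate that leaf $r$ is missing. Set

$$F=-\tfrac W2\sum_r(x+y_r-1)^2-x\ln2.$$

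The unique MLI deletes the $k$ leaves and has mass $1$. As $W\to\infty$, the only other sets that retain mass are the $m$ sets missing just one center, each of mass $1/2$. Letting $m\to\infty$ afterwards gives $\mathrm{err}(J)\to1$ and $\mathrm{err}(\hat I)\to k+1$. Since $\mathrm{opt}\le\mathrm{err}(J)$, the case $k=1$ also shows that Proposition 9 is tight. ∎

### A.3 Proof of Theorem 5

In PJ/NF, $\Sigma$ is equivalent to at most $k$ key constraints. Give them a common finite weight. For large weights, $\hat I$ remains an MLI, and (1) converges to the hard distribution. Theorem 4 gives the upper bound.

Now suppose that $\Sigma$ is not in PJ/NF. Let $J_0$ be a smallest table that violates $\Sigma$ although no two of its tuples agree on a superkey. Then $|J_0|\ge2$, and every proper subset of $J_0$ satisfies $\Sigma$. We may assume that different columns use disjoint values.

**Shared values.** Fix $t\in J_0$ and declare its values *shared*. If $J_0=\{s,t\}$, also choose a maximal non-superkey $Z$ that contains the attributes on which $s$ and $t$ agree, and declare the values of $s$ on $Z$ shared. In all cases, for $s\ne t$ let $Z_s\subsetneq U$ be the set of attributes where $s$ has a shared value. We claim:

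$(*)$ Two tuples that agree exactly on $Z_s$ satisfy $\Sigma$.

If $|J_0|\ge3$, the proper subset $\{s,t\}$ proves this. If $|J_0|=2$, some table satisfying $\Sigma$ has two distinct tuples that agree on $Z$. By maximality of $Z$, distinct tuples of that table that agree on $Z$ agree nowhere else. Any tuple that a JD generates from the pair belongs to the table, and agrees with one member of the pair on more than $Z$. It therefore equals that member, which proves $(*)$.

**The table.** For $j=1,\dots,k$, obtain a copy $s^j$ of each $s\in J_0$ by attaching the index $j$ to its unshared values. Thus $t^j=t$. Let $J$ be the union of the copies $J_0^j$, and let $\varepsilon$ erase indices. We prove two facts about subsets $B\subseteq J$.

*(a) If $B\supseteq J_0^j$, then $B$ violates $\Sigma$.* An FD violation in $J_0^j$ persists. A tuple required by a JD and missing from $J_0^j$ is also missing from $J$, since every other tuple of $J$ carries another index.

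*(b) If $\varepsilon(B)\ne J_0$, then $B$ satisfies $\Sigma$.* Consider the FDs first. Two copies of one tuple satisfy them by $(*)$. Copies of different tuples occur in $B$ only if $|J_0|\ge3$. They do not agree on a superkey, so they satisfy $\Sigma$ by the minimality of $J_0$.

Next take $\bowtie[X_1,\dots,X_r]\in\Sigma$, and let $u$ agree on each $X_h$ with some $b_h\in B$. Since $\varepsilon(B)$ satisfies $\Sigma$, it contains $s=\varepsilon(u)$. If $s=t$, then $u=t\in B$.

Otherwise, $u$ carries an index at each attribute outside $Z_s$, and this index is constant on each $X_h\setminus Z_s$. Suppose that two indices $j\ne j'$ occur, and change every index other than $j$ to $j'$. The resulting tuple is generated by the JD from $s^j$ and $s^{j'}$ but equals neither, contrary to $(*)$. Hence $u=s^j$ for some $j$.

If some $h$ has $\varepsilon(b_h)=s$ and $X_h\not\subseteq Z_s$, then $u=b_h\in B$. Such an $h$ exists when $|J_0|=2$, because then every $b_h$ is a copy of $s$. If $|J_0|\ge3$ and there is no such $h$, then $s$ agrees on each $X_h$ with a tuple of $J_0\setminus\{s\}$, namely $\varepsilon(b_h)$ or $t$. That proper subset then violates the JD, a contradiction. This proves (b).

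**The odds.** Fix $s\ne t$. Give its copies odds $\lambda=k/(4\ln k)$, give $t$ odds $2\lambda^k$, and give all remaining tuples odds $\Lambda$. As $\Lambda\to\infty$, the remaining tuples are present with probability tending to one. By (a) and (b), the consistent ways to complete them are to add $t$ alone, or to add any set of copies of $s$.

For large $\Lambda$, adding $t$ gives the unique MLI. Its limiting probability is at most $2(1+1/\lambda)^{-k}\le2/k^2$. So for a sufficiently large finite $\Lambda$, we have $\mathrm{err}(J)=O(\log k)$ and $\mathrm{err}(\hat I)\ge k-O(\log k)$. Finally, $|J|=O(k)$. ∎

### A.4 Proof of Theorem 7(1)

The blocks with positive coefficients form a laminar family: any two are nested or disjoint. By (2), $f=\ln P$ is an affine function plus a sum of concave functions of $|I\cap B|$ over this family. Such a function is $\mathrm M^\natural$-concave [12, Chapter 6]. That is, it has an exchange property, which we use in the following form.

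> For all sets $K,L$ and every $i\in K\triangle L$, there is $E\subseteq K\triangle L$ with $i\in E$ and $|E|\le2$ such that $f(K\triangle E)+f(L\triangle E)\ge f(K)+f(L)$.

A *subcube* is a family of subsets of $J$ obtained by fixing the membership of some tuples. Let $K$ maximize $f$ on a subcube.

*(a) If a free tuple $i$ is fixed opposite to $K$, the new subcube has a maximizer that differs from $K$ at $i$ and at most one other tuple.* Apply the exchange property to $K$ and a maximizer $L$ of the new subcube. Since $f(L\triangle E)\le f(K)$, we get $f(K\triangle E)\ge f(L)$.

*(b) For every $L$ in the subcube, at least $2^{|K\triangle L|/2}$ of its members have value at least $f(L)$.* We use induction on the dimension. The case $K=L$ is trivial, so split the subcube at some $i\in K\triangle L$.

- By (a), the half containing $L$ has a maximizer at distance at least $|K\triangle L|-2$ from $L$.
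- By exchange, the half containing $K$ has a set $L\triangle E$ of value at least $f(L)$, at distance at least $|K\triangle L|-2$ from $K$.

Each half therefore contributes at least $2^{|K\triangle L|/2-1}$ sets.

Now let $\mathrm{err}(H)=\mathrm{opt}=t$ and $D=H\triangle\hat I$. Given $I$, consider the subcube of sets that agree with $I$ outside $D$. Reach it by first fixing the tuples on which $I$ and $\hat I$ agree, and then fixing the others one at a time. By (a), it has a maximizer $K$ with

$$|(K\triangle\hat I)\cap D|\le|(I\triangle\hat I)\setminus D|=|(I\triangle H)\setminus D|.$$

Also $|(I\triangle\hat I)\cap D|=|D|-|(I\triangle H)\cap D|$. Hence $|K\triangle I|\ge|D|-|I\triangle H|$.

By (b), the conditional probability of $I$ within this subcube is at most $2^{-(|D|-|I\triangle H|)/2}$. So the entropy of $I\cap D$, even given $I\setminus D$, is at least $(|D|-t)/2$ bits.

Suppose that $t\le|D|/11$. Then this entropy is at least $\frac5{11}|D|>0.45|D|$. But by subadditivity and concavity, it is at most $|D|\,h_2(1/11)<0.44|D|$, where $h_2$ is binary entropy. Thus $|D|\le11t$, and $\mathrm{err}(\hat I)\le t+|D|\le12t$. ∎

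### A.5 Proof of Theorem 7(2)

**Upper bound.** Let $t=\mathrm{opt}$. If $t<1/2$, an optimal set has probability above $1/2$ and is the unique MLI. So assume $t\ge1/2$.

Let $z_i$ be the conditional log-odds, given $I\setminus\{i\}$, that $I$ disagrees with $\hat I$ at $i$. Then

$$\mathrm{err}(\hat I)=\sum_i\mathbb E\,\sigma(z_i),\qquad t\ge\sum_i\mathbb E\,\sigma(-|z_i|).$$

Put $\gamma=\frac12\sum_Zc_Z$. Expression (2) extends to a concave quadratic $f$ on $\mathbb R^J$ with $\partial_i^2f=-2\gamma$. Flipping $i\in I\triangle\hat I$ changes $f$ by $-z_i$, so the derivative at $I$ in the direction of that flip is $\gamma-z_i$. By concavity,

$$0\le f(\hat I)-f(I)\le\sum_{i\in I\triangle\hat I}(\gamma-z_i).$$

Taking expectations gives

$$\sum_i\mathbb E\big[\sigma(z_i)(z_i-\gamma)\big]\le0.\tag{4}$$

Let $a=\frac12\ln\ln n$, which exceeds $2\gamma$ for large $n$. For $z\le a$ we have $\sigma(z)\le e^a\sigma(-|z|)$. So the terms with $z_i\le a$ contribute at most $t\sqrt{\ln n}$ to $\mathrm{err}(\hat I)$.

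Let $y$ be the contribution of the terms with $z_i>a$. By (4),

$$\tfrac a2\,y\le\sum_i\mathbb E\big[\sigma(z_i)\max(\gamma-z_i,0)\big]\le(e^\gamma t+1)(\gamma+\ln n).$$

For the last inequality, the integrand is at most $e^\gamma\sigma(-|z_i|)(\gamma+\ln n)$ when $z_i\ge-\ln n$, and at most $(\gamma+\ln n)/n$ otherwise. Hence $y=O(t\log n/\log\log n)$.

**Lower bound.** Take incomparable $X,Y$ with $c_X,c_Y>0$. Encode each edge $(u,v)$ of a simple bipartite graph as a tuple that is $0$ on $X\cap Y$, $u$ on $X\setminus Y$, $v$ on $Y\setminus X$, and fresh elsewhere.

Every pair of edges incurs the penalty $\beta=\pi(X\cap Y)\ge0$. Sharing a vertex $v$ adds $\alpha_v$, which is $\pi(X)-\beta\ge c_X$ on the left side and $\pi(Y)-\beta\ge c_Y$ on the right.

For a large odd $\ell$, set

$$d=\ell^3,\qquad a=\ln\ell,\qquad b=2\ell a,\qquad m=de^b.$$

Take layers $V_0,\dots,V_{\ell-1}$ of $d$ vertices each, with the following edges.

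- $E_0$ consists of $m$ pendant edges at each vertex of $V_0$.
- For $1\le i<\ell$, $E_i$ joins $V_{i-1}$ and $V_i$ completely.
- $E_\ell$ consists of $d$ pendant edges at each vertex of $V_{\ell-1}$.

Let $H=E_2\cup E_4\cup\dots\cup E_{\ell-1}$ and $M=E_1\cup E_3\cup\dots\cup E_\ell$. Write $x_i=|(I\triangle H)\cap E_i|$, and define

$$Q(I)=\frac\beta2(|I|-|M|)^2+\sum_{v\in V_0\cup\dots\cup V_{\ell-1}}\frac{\alpha_v}2(\deg_Iv-d)^2,$$

$$F(I)=-Q(I)-bx_0-a\sum_{i\ge1}x_i.$$

Adding to $H$ exactly $d$ edges of $E_0$ at every vertex of $V_0$ gives $Q=0$. These sets have total mass $\big(\binom md e^{-bd}\big)^d\ge1$. Since $Q\ge0$, it follows that

$$\mathbb E\,e^{|I\triangle H|}\le(1+e^{1-b})^{md}(1+e^{1-a})^{\ell d^2}\le e^{2ed^2}.$$

By Jensen's inequality, $\mathrm{err}(H)\le6d^2$.

An MLI satisfies $F(\hat I)\ge F(M)=-a\ell d^2$. It therefore has $x_0\le d^2/2$ and $Q(\hat I)\le a\ell d^2$. By Cauchy–Schwarz over the $\ell d$ layer vertices,

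$$\sum_v|\deg_{\hat I}v-d|=O(\ell d^{3/2}\sqrt a)=o(d^2).$$

The sum of $\deg_{\hat I}v-d$ over $V_0$ is $x_0+x_1-d^2$. Over $V_i$ with $i\ge1$, it is $\pm(x_i-x_{i+1})$. Hence $x_i\ge d^2/3$ for all $i\ge1$, and $\mathrm{err}(\hat I)\ge(\ell/3-6)d^2$.

The ratio is thus $\Omega(\ell)$, on a table with $\ell^{O(\ell)}$ tuples. Taking the largest odd $\ell$ whose table has at most $n$ tuples proves the bound. ∎

### A.6 Proof of Theorem 7(3)

**Upper bound.** Let $\mathrm{err}(H)=\mathrm{opt}=t$. Put $C=I\triangle H$, $W=W_{\max}$ and $a=\lfloor2t\rfloor$. By Markov's inequality, $\Pr(|C|\le a)\ge1/2$.

As a function of $C$, the log-probability is a constant, plus a linear term $\sum_{i\in C}\theta_i$, plus pair terms of absolute value at most $W$. Put $\nu_i=\min(1,e^{\theta_i})$. Conditioning on $C\setminus\{i\}$ gives

$$\Pr(i\in C)\ge\tfrac12\sigma(\theta_i-Wa)\ge\tfrac14e^{-Wa}\nu_i.$$

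Hence $\sum_i\nu_i\le4te^{Wa}$.

Compare a set $C$ of size at most $a$ with its subset $\{i\in C:\theta_i>0\}$, whose probability is at most $P(\hat I)$. This shows that $C$ has probability at most $P(\hat I)\,e^{Wa^2}\prod_{i\in C}\nu_i$. Summing over these sets,

$$\tfrac12\le P(\hat I)\,e^{Wa^2}(1+4te^{Wa})^a.$$

So $1/P(\hat I)\le e^{O(1+t^2)}$. Since $t\ge P(\hat I)\,|H\triangle\hat I|$, we conclude that

$$\mathrm{err}(\hat I)/t\le\min\{n/t,\ 1+e^{O(1+t^2)}\}=O(n/\sqrt{\log n}).$$

**Lower bound: construction.** Let $X$ be minimal with $c_X<0$. Since $\pi(X)\ge0$, there is a minimal $Y\subsetneq X$ with $c:=c_Y>0$. All proper subsets of $X$ have nonnegative coefficients, and all proper subsets of $Y$ have coefficient zero.

For large $k$, let $r=\lceil\sqrt{\ln k}\rceil$ and $m=\lceil e^{Lr}\rceil=k^{o(1)}$, where the constant $L$ is chosen below. The table has two kinds of tuples.

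- For each $v\in\{0,1\}^X$, there is a *group* of $k_v$ tuples equal to $v$ on $X$. Here $k_v=k$ if $v$ has even parity, and $k_v=k+r$ otherwise.
- For each $y\in\{0,1\}^Y$, there is a *pool* of $m$ tuples equal to $y$ on $Y$.

All other values are fresh, and $|J|=\Theta(k)$.

Let $H$ be the union of the even groups and $M$ the union of the odd groups. For $z\in\{0,1\}^Z$, let $B_z$ be the set of tuples equal to $z$ on $Z$. Let $n_v$ count the tuples of $I$ in group $v$. Define

$$Q(I)=\sum_{Z\subsetneq X}\frac{c_Z}2\sum_{z\in\{0,1\}^Z}\big(|I\cap B_z|-|H\cap B_z|\big)^2,\qquad\Gamma=Q(M)+1,$$

$$F(I)=-Q(I)-\frac{|c_X|}2\sum_vn_v(k_v-n_v)+\Gamma\,\frac{|I\cap M|}{|M|}.$$

All blocks not appearing here are singletons, so $F$ has the form (2). Each $B_z$ in $Q$ contains equally many even and odd groups. Hence $\Gamma\le\Gamma_0r^2$ for a constant $\Gamma_0$ that does not depend on $L$. Set $L=3(\Gamma_0+1)$.

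**Irregular sets.** Call $I$ *regular* if it splits no group and, for every $y\in\{0,1\}^Y$, contains as many groups inside $B_y$ as $H$ does. Irregular sets have total mass $e^{-\Omega(k)}$. Indeed, the pools and the last term of $F$ contribute a factor of at most $2^{O(m)}e^\Gamma=e^{o(k)}$. A split group contributes a factor

$$\sum_{0<j<k_v}\binom{k_v}je^{-|c_X|j(k_v-j)/2}\le2\sum_{j\ge1}\big(k_ve^{-|c_X|k_v/4}\big)^j=e^{-\Omega(k)}.$$

If no group is split, a wrong number of groups in some $B_y$ forces $Q=\Omega(k^2)$.

**Regular sets.** For $s\ge0$, let

$$G(s)=\sum_j\binom mj e^{-c(j+s)^2/2}.$$

This function is decreasing, and $G(0)\ge1$. The sets whose groups are exactly those of $H$ have total mass $G(0)^{2^{|Y|}}$.

For any other regular choice of groups, every $B_y$ has at least as many group tuples as in $H$. Some $B_y$ contains an odd group, and so has at least $r$ more. The total mass of that choice, relative to that of $H$, is therefore at most $e^\Gamma G(r)/G(0)$.

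To estimate this quantity, we use

$$m^je^{-cj^2/2}\le e^{-cj^2/4}\qquad\text{for }j\ge4\ln m/c.\tag{5}$$

When $j+r\le\sqrt m$, term $j$ of $G(r)$ is at most $(2/\sqrt m)^r$ times term $j+r$ of $G(0)$. By (5), the remaining terms sum to $e^{-\Omega(m)}$. For large $k$, then,

$$e^\Gamma G(r)/G(0)\le e^\Gamma m^{-r/3}\le e^{-r^2}\le1/k.$$

There are $O(1)$ choices of groups. So, with probability $1-O(1/k)$, the set $I$ agrees with $H$ on all group tuples. Given this event, the number of tuples from each pool has the distribution given by the terms of $G(0)$. By (5), its mean is $O(\ln m)$. Hence

$$\mathrm{opt}\le\mathrm{err}(H)=O(\sqrt{\log k}).$$

**The MLI.** We have $F(M)=1$. Irregular sets, and sets whose groups are those of $H$, have $F\le0$ for large $k$. Every MLI therefore contains an entire odd group, and so $\mathrm{err}(\hat I)\ge k-O(1)$. Since $|J|=\Theta(k)$, this gives $\mathrm{apx}(n)=\Omega(n/\sqrt{\log n})$. ∎
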